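# Greedy-GQ under the Ball Assumption: Computational Barrier and Tight Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ seeks a stationary point of the mean squared projected Bellman error $J$. Its variance-reduced version is analyzed under the assumption that a known ball contains such a point, and the resulting bound for reaching $\|\nabla J\|^2\le\epsilon$ is $\mathcal O(\epsilon^{-2})$ samples. We ask what this assumption is worth. With $d$ features and a softmax or mellowmax target policy, it allows $\widetilde{\mathcal O}(\epsilon^{-1})$ Markovian samples, in time $2^{\mathcal O(d\log d)}$ times a polynomial. However, no polynomial-time algorithm improves the exponent of $\epsilon^{-2}$ unless NP = RP, even if every stationary point is a global minimizer. Under the randomized exponential time hypothesis, time $2^{o(d\log d)}$ does not help either. Consequently, the sample complexity of efficient algorithms jumps from $\widetilde\Theta(\epsilon^{-1})$ to $\widetilde\Theta(\epsilon^{-2})$ as $d$ passes $\log(1/\epsilon)/\log\log(1/\epsilon)$.

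## 1 Introduction

In off-policy reinforcement learning (RL), an agent improves a target policy using data generated by a different policy. Q-learning can diverge in this setting under linear function approximation (Baird, 1995). Greedy-GQ (Maei et al., 2010) instead performs gradient descent on the mean squared projected Bellman error (MSPBE) $J$. As $J$ is nonconvex, the goal is an *$\epsilon$-stationary point*, meaning $\|\nabla J(\theta)\|^2\le\epsilon$.

Wang & Zou (2020) obtained a sample complexity of $\widetilde{\mathcal O}(\epsilon^{-3})$. Ma et al. (2021) applied variance reduction to both time scales and reported $\mathcal O(\epsilon^{-2})$. Their algorithm, VR-Greedy-GQ, projects onto a ball of radius $R$ that is assumed to contain a stationary point. We call this the *ball assumption*. The noise of a temporal difference grows with $\|\theta\|$, so the assumption promises a solution in a region where the data are accurate. This suggests a first question.

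- *Q1: How many samples are needed once a ball containing a stationary point is known?*

Ma et al. close by proposing other variance reduction schemes as a route to a lower complexity. Such schemes attain $\mathcal O(\epsilon^{-3/2})$ in smooth optimization with bounded variance (Fang et al., 2018). We ask about all efficient methods at once.

- *Q2: Can any polynomial-time algorithm use the ball assumption to beat $\epsilon^{-2}$?*

We show that the answer to Q1 is $\widetilde\Theta(\epsilon^{-1})$, and that the answer to Q2 is no, unless NP = RP.

### 1.1 Our Contributions

Let $\tau$ be the mixing time. When $R$ and the conditioning of the features are polynomial in $d$, we obtain the following sample complexities, up to factors polynomial in $d$ and $\log(1/\epsilon)$.

| Running time | Samples | Optimality of the exponent |
|---|---|---|
| unlimited, or $2^{\mathcal O(d\log d)}\cdot\mathrm{poly}$ | $\tau\epsilon^{-1}$ | unconditional |
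| $2^{o(d\log d)}\cdot\mathrm{poly}$ | $\tau\epsilon^{-2}$ | under the randomized exponential time hypothesis (rETH) |
| $\mathrm{poly}$ | $\tau\epsilon^{-2}$ | unless NP = RP |

The main result is the computational lower bound. It holds with two actions, for every fixed discount factor and temperature, and for learners that are told the whole MDP except for one bit. In the hard instances, every stationary point solves the projected Bellman equation. For mellowmax, we can arrange instead that the ball contains a well-conditioned solution.

An ordinary hardness reduction cannot give this bound, because the problem is solvable in polynomial time once $\epsilon^{-2}$ samples are available. We construct objectives with two kinds of approximate stationary points. Those near the origin encode a 3-coloring of a graph. Those far away are easy to compute, but their position depends on a bit that takes $\epsilon^{-2}$ samples to learn. The construction rests on a realization lemma: up to scaling, every two-layer network with the activation induced by the target policy is exactly the mean TD update of an MDP.

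### 1.2 Related Work

**Greedy-GQ.** Bounds of order $\widetilde{\mathcal O}(\epsilon^{-2})$ are also known for the mini-batch algorithm (Xu & Liang, 2021) and the original algorithm (Wang et al., 2022). Our polynomial-time upper bound has the same order. We include it to have constants that are explicit and uniform over the class used in the lower bound.

**Stationary points in stochastic optimization.** In our normalization, Arjevani et al. (2023) prove an $\Omega(\epsilon^{-3/2})$ oracle bound under mean-square smoothness and bounded variance. Fazla et al. (2026) raise it to $\Omega(\epsilon^{-2})$ when the variance grows quadratically with distance, by forcing the algorithm to travel to a noisy region. This is the closest lower bound to ours, and we use the same mechanism. Their instances have no stationary point near the origin, so they violate the ball assumption. Under that assumption, no information-theoretic $\epsilon^{-2}$ bound holds for the MSPBE. Hollender & Zampetakis (2023) study the computational complexity of stationary points without noise.

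**Computational–statistical gaps.** Kane et al. (2022) establish a gap for finding near-optimal policies with linear value functions. Blanc et al. (2025) derive time–sample tradeoffs in PAC learning from NP-hardness. Petrik & Zilberstein (2010) prove NP-hardness of global Bellman residual minimization. Our gap concerns the weaker goal of stationarity. Its combinatorial part is a variant of the hardness of ReLU network positivity (Froese et al., 2025), with the vertex grouping of Lokshtanov et al. (2011).

## 2 Preliminaries: The MSPBE and the Computational Model

### 2.1 The Greedy-GQ Objective

Consider a finite MDP with action set $\mathcal A$, discount factor $\gamma\in(0,1)$ and features $\phi_{s,a}\in\mathbb R^d$. A behavior policy generates transitions $x=(s,a,r,s')$ with stationary law $\mu$. The target policy enters through its value $\overline V_s(\theta)=\mathcal V\big((\phi_{s,a}^\top\theta)_{a\in\mathcal A}\big)$. We treat the softmax and mellowmax policies (Asadi & Littman, 2017), the two smooth policies named by Ma et al. For these, respectively,

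$$\mathcal V(q)=\frac{\sum_a q_ae^{\beta q_a}}{\sum_a e^{\beta q_a}},\qquad \mathcal V(q)=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_ae^{\beta q_a}\Big).$$

Let $\delta_x(\theta)=r+\gamma\overline V_{s'}(\theta)-\phi_{s,a}^\top\theta$ be the TD error. Put $b(\theta)=\mathbb E_\mu[\delta_x(\theta)\phi_{s,a}]$ and $C=\mathbb E_\mu[\phi_{s,a}\phi_{s,a}^\top]$, and let $B(\theta)$ be the Jacobian of $b$. The MSPBE and its gradient are

$$J(\theta)=\tfrac12b(\theta)^\top C^{-1}b(\theta),\qquad \nabla J(\theta)=B(\theta)^\top C^{-1}b(\theta).\tag{1}$$

### 2.2 Samples and Running Time

We fix $|\mathcal A|$ and rational values of $\gamma$ and $\beta>0$. Constants may depend on these three numbers only. We take $1/\epsilon$ to be an integer, and write $\mathbb B_R$ for the closed ball of radius $R$ about the origin.

An algorithm is given $d$, $\epsilon$ and the parameters $\lambda,\tau,R$ of Section 4. It reads one trajectory. Each transition comes with its reward and the features of its two states, given as rationals of at most $\ell$ bits. Time is counted in bit operations, and "poly" means a polynomial in $d,\tau,1/\lambda,R,1/\epsilon,\ell$.

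The algorithm *solves* an instance if it outputs an $\epsilon$-stationary point with probability at least $2/3$. The guarantee $\mathbb E\|\nabla J\|^2\le\epsilon/3$ implies this, so our lower bounds also apply to guarantees in expectation.

## 3 Greedy-GQ on a Single Reference Batch

VR-Greedy-GQ draws a new reference batch in every epoch. For our upper bounds, one batch is enough. Let $\widehat b,\widehat B,\widehat C$ be the averages over the first $N$ transitions, and define $\widehat J$ from them as in (1). Let $G$ be the constant of Lemma F.1.

> **Algorithm 1: Single-batch Greedy-GQ**
>
> Collect $N$ transitions. If $\widehat C\not\succeq\lambda I/2$, output $0$. Otherwise run one of two solvers.
>
> **Descent.** Start at $\theta=0$. Compute $g$ with $\|g-\nabla\widehat J(\theta)\|\le\sqrt\epsilon/8$. If $\|g\|\le\sqrt\epsilon/2$, output $\theta$. Otherwise set $\theta\leftarrow\theta-g/(3G^2)$ and repeat.
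>
> **Search.** Compute a polynomial $P$ within $\epsilon/16$ of $\|\nabla\widehat J\|^2$ on $[-R,R]^d$. By bisection, output a point of $\mathbb B_R$ close to $\{\theta\in\mathbb B_R:P(\theta)\le\epsilon/8\}$, or $0$ if this set is empty.

The descent solver ignores the ball. It may travel a distance of order $\epsilon^{-1/2}$, and the batch must be accurate that far out. The search solver stays in the ball, which saves samples but costs time.

## 4 Finite-Time Complexity under the Ball Assumption

We use quantitative forms of the assumptions of Ma et al. (2021).

**Assumption 4.1 (Boundedness).** All features satisfy $\|\phi_{s,a}\|\le1$, and rewards lie in $[0,1]$.

**Assumption 4.2 (Solvability).** $C\succeq\lambda I$, where $\lambda>0$.

**Assumption 4.3 (Ergodicity).** From every initial state, the law of $s_\tau$ is within total variation $1/4$ of stationarity.

**Assumption 4.4 (Ball).** The ball $\mathbb B_R$, where $R\ge1$, contains a zero of $\nabla J$.

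Let $\mathcal M(d,\tau)$ be the class of two-action instances satisfying these assumptions with $\lambda=d^{-7}$ and $R=d^8$. Put $n_d=(d-3)\lfloor\log_3(d-3)\rfloor$, and let $d_0$ be a sufficiently large constant. We have not optimized the powers of $d$.

**Theorem 4.5 (Computational barrier).** *Let $d\ge d_0$, $\tau\ge36$ and $\epsilon\le d^{-25}$. From a graph with at most $n_d$ vertices, one can construct in time polynomial in $d$ and $\log(\tau/\epsilon)$ two instances $M_+,M_-$ that differ only in their transition kernels. If the graph is 3-colorable, the following hold.*

1. *Both instances lie in $\mathcal M(d,\tau)$. Their objectives $J_\pm$ have a common zero in $\mathbb B_R$, and every stationary point of $J_\pm$ is a zero of $J_\pm$.*
2. *Suppose an algorithm solves both instances, and either uses at most $\tau d^{-49}\epsilon^{-2}$ samples or only outputs points of norm at most $d^{-13}\epsilon^{-1/2}$. Then, with probability at least $1/4$, a polynomial-time rounding of its output on $M_+$ gives a proper 3-coloring.*

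*Part 2 holds even if the algorithm is given the descriptions of both instances and may sample transitions from state-action pairs of its choice.*

**Theorem 4.6 (Upper bounds).** *Let Assumptions 4.1–4.3 hold.*

1. *With the descent solver and $N=\widetilde{\mathcal O}(\tau d^3\lambda^{-4}\epsilon^{-2})$, Algorithm 1 solves the instance in poly time. Its output has norm at most $4\epsilon^{-1/2}$.*
2. *Let Assumption 4.4 hold as well. With the search solver and $N=\widetilde{\mathcal O}(\tau d^3\lambda^{-4}R^2\epsilon^{-1})$, Algorithm 1 solves the instance in time $(2dR)^{\mathcal O(d)}\cdot\mathrm{poly}$. Its output lies in $\mathbb B_R$.*

These bounds are tight in the following sense.

**Corollary 4.7 (Sample complexity).** *Fix $\tau\ge36$ and $c>0$. Consider algorithms that solve every instance of $\mathcal M(d,\tau)$, for all $d\ge d_0$ and $\epsilon\le d^{-25}$.*

1. *Every such algorithm needs $\Omega(\tau d^{-4}\epsilon^{-1})$ samples.*
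2. *Unless NP = RP, none runs in poly time with $d^{\mathcal O(1)}\epsilon^{-2+c}$ samples, and none runs in poly time with outputs of norm at most $d^{\mathcal O(1)}\epsilon^{-1/2+c}$.*
3. *Under rETH, part 2 extends to running time $2^{o(d\log d)}\cdot\mathrm{poly}$.*

**Corollary 4.8 (Dimension threshold).** *Assume rETH and fix $\tau\ge36$. Let $\epsilon=2^{-L}$, and let $d=d(L)$ be computable in time $L^{\mathcal O(1)}$, with $d_0\le d\le L^{\mathcal O(1)}$. Up to factors $L^{\mathcal O(1)}$, the best sample bound that a poly-time algorithm can guarantee on $\mathcal M(d,\tau)$ for all large $L$ is*

$$\tau\epsilon^{-1}\ \text{ if } d=\mathcal O(L/\log L),\qquad\qquad \tau\epsilon^{-2}\ \text{ if } d=\omega(L/\log L).$$

The barrier does not depend on degeneracy of the promised solution.

**Proposition 4.9 (Well-conditioned solutions).** *For mellowmax, Theorem 4.5 also holds with part 1 replaced by the following. Both instances lie in $\mathcal M(d,\tau)$, and each $J_\pm$ has a zero $\theta_\pm\in\mathbb B_R$ with $\nabla^2J_\pm(\theta_\pm)\succeq d^{-49}I$.*

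The norm bound in Corollary 4.7 bears on VR-Greedy-GQ itself. The descent inequality that opens the proof of Ma et al. substitutes the unprojected step, so it requires the projection of $\theta$ to be inactive. Unless NP = RP, the ball assumption cannot replace this requirement. An efficient projected method needs a radius of order $\epsilon^{-1/2+o(1)}$, even when a much smaller ball contains a solution.

Our lower bounds are worst-case, and the hard instance depends on $\epsilon$. They concern the criterion $\|\nabla J\|^2\le\epsilon$. They do not exclude faster rates for constrained stationarity on the ball, or under the stronger assumption that unprojected iterates stay bounded.

## 5 Sketch of the Technical Proof

We outline the proof of Theorem 4.5. Full proofs are in the appendix.

**Step 1:** We build a two-layer network $F(y)$ with $d-2$ inputs that has a zero of polynomial norm. Any $y$ with $F(y)<1$ reveals a 3-coloring (Lemma E.1).

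**Step 2:** We add two coordinates $u,v$ and construct MDPs whose mean TD update is a multiple of

$$\big(0,\ F(y)-\sigma u,\ \pm\xi u-v\big),\qquad \sigma\approx\sqrt\epsilon,\quad\xi\approx\epsilon.$$

Every use of a feature adds a negative semidefinite linear term to $b$. We cancel these terms exactly with expanding off-policy transitions (Lemma E.2).

**Step 3:** Stationarity in $u$ and $v$ forces $F(y)\approx\sigma u$ and $|\pm\xi u-v|\lesssim\sqrt\epsilon$. An algorithm that has not found a coloring must therefore take $u\gtrsim\epsilon^{-1/2}$. At that distance, the two signs require different values of $v$.

**Step 4:** The sign changes the transition kernel by a relative amount of order $\xi$, so learning it takes about $\tau\xi^{-2}\approx\tau\epsilon^{-2}$ samples (Lemma E.3).

## 6 Conclusion

The ball assumption reduces the statistical cost of an $\epsilon$-stationary point of the MSPBE to $\widetilde\Theta(\epsilon^{-1})$. Under rETH, realizing any polynomial part of this saving takes time $2^{\Theta(d\log d)}$ in the worst case. An efficient variance reduction scheme can therefore improve on $\epsilon^{-2}$ only under stronger assumptions or for a weaker criterion. We leave open the optimal powers of $d$, and whether Proposition 4.9 holds for softmax.

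## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- K. Asadi, M. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- C. Fang, C. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
- V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.
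- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SODA*, 2011.
- S. Ma, Z. Chen, Y. Zhou, S. Zou. Greedy-GQ with variance reduction: Finite-time analysis and improved complexity. *ICLR*, 2021.
- H. Maei, C. Szepesvári, S. Bhatnagar, R. Sutton. Toward off-policy learning control with function approximation. *ICML*, 2010.
- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
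- M. Petrik, S. Zilberstein. Global optimization for value function approximation. arXiv:1006.2743, 2010.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- Y. Wang, Y. Zhou, S. Zou. Finite-time error bounds for Greedy-GQ. arXiv:2209.02555, 2022.
- Y. Wang, S. Zou. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. *UAI*, 2020.
- T. Xu, Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. *AISTATS*, 2021.

# Appendix

## A Networks and List of Constants

For two actions, put $f(t)=\mathcal V(t,0)$. Thus $f(t)=t/(1+e^{-\beta t})$ for softmax, and $f(t)=\beta^{-1}\log\frac{1+e^{\beta t}}2$ for mellowmax. In both cases, with $t_+=\max(t,0)$,

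$$f(0)=0,\qquad f(t)-f(-t)=t,\qquad |f(t)-t_+|\le1/\beta.\tag{2}$$

A *unit* is a rational tuple $(w,\psi,\chi,r)$ with weight $w>0$, vectors $\psi,\chi\in\mathbb B_1$ and $r\in\{0,1\}$. A *network* is a finite list of units, and it computes

$$\mathcal N(\theta)=\sum w\,\psi\,\big(r+f(\chi^\top\theta)\big).$$

By (2), the *linear term* $w\psi\chi^\top\theta$ is computed by the two units $(w,\psi,\chi,0)$ and $(w,-\psi,-\chi,0)$. Every network below also contains the units $(1,e_i,0,0)$ for the $d$ coordinate vectors $e_i$. These do not change $\mathcal N$.

We use the following constants.

- $S=\sum w$, the total weight.
- $p=\gamma^2/32$.
- $Z=(2+1/p)S$.
- $\kappa=\gamma/(4Z)$.

## B Proof of Theorem 4.5 and Proposition 4.9

**Constructing the instances.** Let $k=d-3$, and write $\theta=(y,u,v)$ with $y\in\mathbb R^{k+1}$. Lemma E.1 gives

$$F(y)=1+W/\beta+\sum_jc_jf(\chi_j^\top y),\qquad W=\sum_j|c_j|=\mathcal O(d^6).$$

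For $\sigma\in(0,1]$ and $\xi\in(0,1/2]$, define

$$\mathcal N_\pm(y,u,v)=\big(0,\ F(y)-\sigma u,\ \pm\xi u-v\big).\tag{3}$$

The function $F$ is represented by the units $(|c_j|,\operatorname{sgn}(c_j)e_u,\chi_j,0)$ and $(1+W/\beta,e_u,0,1)$. The rest consists of four linear terms, with $(w,\psi,\chi)$ equal to

$$(1,-\sigma e_u,e_u),\quad(1,-e_v,e_v),\quad\big(\tfrac{1\pm\xi}2,e_v,e_u\big),\quad\big(\tfrac{1\mp\xi}2,-e_v,e_u\big).$$

The total weight is $\mathcal O(d^6)$ and does not depend on $\sigma$, $\xi$ or the sign. Hence $\kappa=\Omega(d^{-6})$ is already determined. Choose a power of two $\zeta\in[\sqrt\epsilon/\kappa^2,\,2\sqrt\epsilon/\kappa^2]$, and set

$$\sigma=8\zeta,\qquad\xi=32\zeta^2.$$

We have $\zeta=\mathcal O(d^{12}\sqrt\epsilon)\le1/8$ for $d\ge d_0$, so these values are admissible. Let $M_\pm$ be the instances that Lemma E.2 assigns to $\mathcal N_\pm$. They satisfy Assumptions 4.1 and 4.3, and $C\succeq I/Z\succeq d^{-7}I$.

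**Computing the gradient.** Each vector $\psi$ or $\chi$ above is supported on one of the three blocks $y,u,v$. By Lemma E.2, $C$ is therefore block diagonal, and

$$J_\pm=\tfrac12A_u\big(F(y)-\sigma u\big)^2+\tfrac12A_v(\pm\xi u-v)^2.$$

Here $A_u=\kappa^2/C_{uu}$ and $A_v=\kappa^2/C_{vv}$ are both at least $\kappa^2$. Differentiating gives

$$\partial_vJ_\pm=-A_v(\pm\xi u-v),\qquad \partial_uJ_\pm\pm\xi\,\partial_vJ_\pm=-\sigma A_u\big(F(y)-\sigma u\big).\tag{4}$$

Thus every stationary point is a zero. Let $y^*$ be the zero of $F$ from Lemma E.1. Then $(y^*,0,0)$ is a common zero of $J_\pm$, of norm $\mathcal O(d^{7.5})\le d^8$. This proves part 1.

**Extracting a coloring.** By (4), every $\epsilon$-stationary point of $J_\pm$ satisfies

$$|\pm\xi u-v|\le\zeta,\qquad F(y)\le\sigma|u|+2\zeta/\sigma=\sigma|u|+\tfrac14.\tag{5}$$

If also $\sigma|u|\le1/4$, then $F(y)<1$, and Lemma E.1 gives a coloring. We check this condition in the two cases of part 2.

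Suppose the output has norm at most $d^{-13}\epsilon^{-1/2}$. Then $\sigma|u|=\mathcal O(1/d)\le1/4$, and the output is $\epsilon$-stationary with probability at least $2/3$.

Suppose instead that $N\le\tau d^{-49}\epsilon^{-2}$. Since $\xi=\mathcal O(d^{24}\epsilon)$, we have $N\le10^{-5}\tau\xi^{-2}$. By Lemma E.3, with probability at least $1/4$ the output on $M_+$ is $\epsilon$-stationary for both signs. The first inequality of (5), used for both signs, then gives $\xi|u|\le\zeta$. Hence $\sigma|u|\le\sigma\zeta/\xi=1/4$. ∎

**Proof of Proposition 4.9.** For mellowmax we have $0<f'<1$ and $|f'(t)-\mathbf 1_{t>0}|\le e^{-\beta|t|}$. Write $y=(x,z)$ and use the notation of Lemma E.1. Let $t_0=c_0k^6$ for a large integer constant $c_0$. Keep the last component of (3), and replace the others by

$$\mathcal N_z=t_0-z,\qquad \mathcal N_{x_i}=x_i+2k\sum_{l=1}^{k-1}(-1)^lf\Big(\frac{x_i-(l-\frac12)z}k\Big),$$

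$$\mathcal N_u=F(y)+1/\beta+f(-u)-\sigma u.$$

The total weight is still $\mathcal O(d^6)$, and $C$ is still block diagonal. Define $\zeta,\sigma,\xi$ from the new $\kappa$ as before.

The $y$-block adds to $J_\pm$ a term that depends on $y$ alone. So the first identity in (4) is unchanged, and the right side of the second becomes $-(\sigma+f'(-u))A_u\mathcal N_u$. Since $f'>0$ and $1/\beta+f\ge0$, the inequalities (5) still hold. Part 2 follows as before.

It remains to find the zero. Set $z=t_0$. If $f$ is replaced by $t_+$, then $\mathcal N_{x_i}$ equals $(-1)^l(x_i-lt_0)$ on $|x_i-lt_0|\le t_0/2$, for each $l\in\{0,\dots,k-1\}$. The replacement changes the value by less than $2k^2/\beta$. Hence $\mathcal N_{x_i}$ has a zero $x_i^\circ$ within $2k^2/\beta$ of $t_0x_i^*$, where $x^*$ encodes a proper coloring. At this zero,

$$|\partial_{x_i}\mathcal N_{x_i}|\ge1-2ke^{-\beta t_0/(4k)}\ge\tfrac12.$$

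Put $y^\circ=(x^\circ,t_0)$. The penalty $\Psi$ is $\mathcal O(k^3)$-Lipschitz in the sup norm, so $-t_0/2\le H(y^\circ)\le-t_0/2+\mathcal O(k^5)$. For large $c_0$, (6) then gives $-t_0/2\le F(y^\circ)\le-1/\beta$. Therefore $\mathcal N_u(y^\circ,\cdot)$ is positive at $-t_0$ and nonpositive at $0$. It has a zero $u^\circ\in[-t_0,0]$, where its derivative is at most $-1/2$.

The point $\theta_\pm=(y^\circ,u^\circ,\pm\xi u^\circ)$ is a zero of the network, of norm $\mathcal O(d^{7.5})$. In the order $z,x,u,v$, the Jacobian of the network there is block triangular. It has norm $\mathcal O(d^6)$, and its four diagonal blocks have inverses of norm at most $2$. Its inverse thus has norm $\mathcal O(d^{18})$. Since $C\preceq I$,

$$\nabla^2J_\pm(\theta_\pm)=B^\top C^{-1}B\succeq\Omega(\kappa^2d^{-36})I\succeq d^{-49}I.\qquad∎$$

## C Proof of Theorem 4.6

**The descent solver.** Let $\widehat\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the column space of the sampled feature matrix. Then

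$$\widehat J=\tfrac12\|\Delta\|^2,\qquad \Delta(\theta)=N^{-1/2}\,\widehat\Pi\,(\delta_{x_t}(\theta))_{t<N}.$$

By Lemma F.1, $\|\Delta(0)\|\le1$, and the first two derivatives of $\Delta$ along any unit vector have norm at most $G$.

Let $\eta=1/(3G^2)$. Suppose a step is taken from a point with $\|\Delta\|\le1$. Then $\|g\|\le2G$, so $\|\Delta\|\le2$ along the step. The second directional derivative of $\widehat J$ there is at most $G^2+2G\le1/\eta$. Also $\|g-\nabla\widehat J(\theta)\|\le\|g\|/4$. Therefore

$$\widehat J(\theta-\eta g)\le\widehat J(\theta)-\tfrac34\eta\|g\|^2+\tfrac12\eta\|g\|^2=\widehat J(\theta)-\tfrac14\eta\|g\|^2.$$

By induction this holds at every step, so $\sum\eta\|g\|^2\le2$. Every step has $\|g\|>\sqrt\epsilon/2$. There are thus at most $24G^2/\epsilon$ steps, of total length at most $4/\sqrt\epsilon$. Rounding $g$ to a fixed dyadic grid keeps all bit lengths polynomial.

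Apply Lemma E.4 with $\rho=4/\sqrt\epsilon$. On its event, the output satisfies $\|\nabla J\|\le(\frac12+\frac18+\frac14)\sqrt\epsilon<\sqrt\epsilon$.

**The search solver: approximation.** Let $h=\sum_i(\partial_i\widehat J)^2$. Put $c_1=\min(1,1/\beta)$ and $\varrho=1+c_1/R$. Fix all coordinates but one in $[-R,R]$. The Bernstein ellipse of $[-R,R]$ with parameter $\varrho$ has imaginary semi-axis at most $c_1$. By Lemma F.1, $h$ is holomorphic in the free coordinate on this ellipse, and bounded there by $K=\mathcal O(d^2R^4\lambda^{-2})$.

Let $\mathcal I_i$ be Chebyshev interpolation of degree $D$ in coordinate $i$. We have

$$\mathrm{Id}-\mathcal I_1\cdots\mathcal I_d=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(\mathrm{Id}-\mathcal I_i).$$

By Lemma F.3, the tensor interpolant of $h$ therefore has error at most

$$4d(D+1)^dK\,(R/c_1)\,e^{-c_1D/(2R)}.$$

Put $\mathcal L=\log(3/(\lambda\epsilon))$. Since $\log(D+1)\le\sqrt D$, the error is at most $\epsilon/32$ for some $D=\mathcal O((dR\mathcal L)^2)$.

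The coefficients of the interpolant are linear combinations of $(D+1)^d$ values of $h$, with multipliers of size $\exp((dD)^{\mathcal O(1)})$. Computing them to $(dD)^{\mathcal O(1)}$ bits gives a rational polynomial $P$ with $|P-h|\le\epsilon/16$ on the cube. This takes time $(dD)^{\mathcal O(d)}\cdot\mathrm{poly}$.

**The search solver: bisection.** Apply Lemma E.4 with $\rho=R$, and work on its event. Let $\mathcal Z=\{\theta\in\mathbb B_R:P(\theta)\le\epsilon/8\}$. The point of Assumption 4.4 has $h\le\epsilon/16$, so it lies in $\mathcal Z$. Every point of $\mathcal Z$ has $h<\epsilon/4$, and hence $\|\nabla J\|\le3\sqrt\epsilon/4$.

Starting from $[-R,R]^d$, repeatedly halve a longest side of the box and keep a half that meets $\mathcal Z$. By Lemma F.4, each test takes time $(dD)^{\mathcal O(d)}\cdot\mathrm{poly}$. By (1), $\nabla J$ is $\mathcal O(R/\lambda)$-Lipschitz on $\mathbb B_R$. Stop when the diameter is a small constant times $\lambda\sqrt\epsilon/R$, and output the point of the box closest to the origin. This point lies in $\mathbb B_R$ and is $\epsilon$-stationary.

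Finally, $\mathcal L^n\le n!\,e^{\mathcal L}$ for every integer $n\ge0$. Hence $(dD)^{\mathcal O(d)}\le(2dR)^{\mathcal O(d)}/(\lambda\epsilon)$, which gives the stated running time. ∎

## D Proof of Corollaries 4.7 and 4.8

**Corollary 4.7, part 1.** Consider the networks $(\pm\xi-\theta_1)e_1$. They consist of one linear term and the units $(\frac{1\pm\xi}2,e_1,0,1)$ and $(\frac{1\mp\xi}2,-e_1,0,1)$, so $S=d+3$. Lemma E.2 gives two instances of $\mathcal M(d,\tau)$ with diagonal $C$ and $\kappa=\Omega(1/d)$. They satisfy $|\partial_1J_\pm|\ge\kappa^2|\theta_1\mp\xi|$.

Choose a rational $\xi\in[2\sqrt\epsilon/\kappa^2,4\sqrt\epsilon/\kappa^2]$, which is at most $1/2$. No point is $\epsilon$-stationary for both instances. Lemma E.3 gives $N>10^{-5}\tau\xi^{-2}=\Omega(\tau d^{-4}\epsilon^{-1})$.

**Corollary 4.7, parts 2 and 3.** Suppose such an algorithm exists, and let its factor $d^{\mathcal O(1)}$ be at most $d^K$. Given a graph with $n$ vertices, take the least $d\ge d_0$ with $n_d\ge n$, so that $d\log d=\Theta(n)$. Set $\epsilon=d^{-K'}$ for an integer $K'\ge\max\{25,(K+49)/c\}$. Then part 2 of Theorem 4.5 applies.

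Simulate the algorithm on $M_+$ up to its time bound. Fair coins reproduce the trajectory to within total variation $1/20$, with polynomial overhead. Accept if the rounded output is a proper coloring. This test never accepts a non-colorable graph, and it accepts a colorable one with probability at least $1/5$.

In part 2 the test takes polynomial time, so NP = RP. In part 3 it takes time $2^{o(n)}$, contradicting Lemma F.5. ∎

**Corollary 4.8.** All powers of $d$ are now $L^{\mathcal O(1)}$, and $\epsilon\le d^{-25}$ for large $L$.

If $d=\mathcal O(L/\log L)$, then $(2dR)^{\mathcal O(d)}=2^{\mathcal O(L)}$ is polynomial in $1/\epsilon$. The claim follows from Theorem 4.6(2) and Corollary 4.7(1).

If $d=\omega(L/\log L)$, Theorem 4.6(1) gives the upper bound. Suppose a poly-time algorithm used at most $\tau d^{-49}\epsilon^{-2}$ samples for all large $L$. Given a graph with $n$ vertices, take the least $L$ with $n_{d(L)}\ge n$. Then $L\to\infty$ with $n$, and $n>n_{d(L-1)}=\omega(L)$. The test above runs in time $2^{\mathcal O(L)}=2^{o(n)}$, contradicting Lemma F.5. ∎

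## E Technical Lemmas

**Encoding a coloring:**

**Lemma E.1.** *Let $k\ge3$. From a graph with at most $k\lfloor\log_3k\rfloor$ vertices, one can compute in polynomial time rationals $c_j\ne0$ and rational vectors $\chi_j\in\mathbb R^{k+1}$, with $\|\chi_j\|\le1$ and $W=\sum_j|c_j|=\mathcal O(k^6)$, such that $F(y)=1+W/\beta+\sum_jc_jf(\chi_j^\top y)$ has the following properties.*

1. *Any rational $y$ with $F(y)<1$ can be rounded to a proper 3-coloring in polynomial time.*
2. *If the graph is 3-colorable, then $F$ has a zero of norm $\mathcal O(k^{7.5})$.*

*Proof.* Split the vertices into $k$ groups of size at most $\lfloor\log_3k\rfloor$. Each group has at most $k$ colorings. Index them by $U=\{0,\dots,k-1\}$, with repetitions if needed.

For $i<j$, let $E_{ij}$ contain $l+kl'$ whenever coloring $l$ of group $i$ and coloring $l'$ of group $j$ properly color the union of the two groups. Add the element $-1$, so that $E_{ij}$ is nonempty. For $x\in\mathbb R^k$, define

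$$\Psi(x)=k\sum_i\operatorname{dist}(x_i,U)+\sum_{i<j}\operatorname{dist}(x_i+kx_j,E_{ij}).$$

A proper coloring gives $x^*\in U^k$ with $\Psi(x^*)=0$. Conversely, suppose $\Psi(x)<1$, and let $\bar x_i$ be an element of $U$ nearest to $x_i$. Then

$$\operatorname{dist}(\bar x_i+k\bar x_j,E_{ij})\le\operatorname{dist}(x_i+kx_j,E_{ij})+|x_i-\bar x_i|+k|x_j-\bar x_j|\le\Psi(x)<1.$$

The left side is an integer, so it is zero. Base-$k$ expansions are unique, and every edge lies in a union of two groups. Hence $\bar x$ is a proper coloring.

For a set $E=\{t_1<\dots<t_n\}$, we have

$$\operatorname{dist}(t,E)=\sum_{l\le n}|t-t_l|-\sum_{l<n}\Big|t-\frac{t_l+t_{l+1}}2\Big|-\frac{t_n-t_1}2,$$

because both sides have the same jumps in slope and agree for $t\ge t_n$. Substitute this into $\Psi$. The function

$$H(x,z)=|z|\big(\Psi(x/z)-\tfrac12\big)$$

then extends continuously to $z=0$ as a linear combination of $\mathcal O(k^4)$ absolute values of linear forms in $y=(x,z)$. The forms have norm at most $2k^2$, and the moduli of the coefficients sum to $\mathcal O(k^4)$.

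Divide the forms by $2k^2$ and use $|t|=t_++(-t)_+$. This gives $H(y)=\sum_jc_j(\chi_j^\top y)_+$ with $W=\mathcal O(k^6)$. By (2),

$$1+H(y)\le F(y)\le1+2W/\beta+H(y).\tag{6}$$

If $F(y)<1$, then $H(y)<0$. Since $H\ge-|z|/2$ everywhere, this forces $z\ne0$ and $\Psi(x/z)<1/2$. Rounding $x/z$ proves part 1.

For part 2, note that $H(tx^*,t)=-t/2$ for $t>0$. By (6), $F(tx^*,t)\le0$ at $t=2+4W/\beta$, while $F(0)>0$. So $F$ vanishes between these two points. The norm bound follows from $\|(x^*,1)\|\le k^{3/2}$. ∎

**Realizing a network by an MDP:**

**Lemma E.2.** *Given a network and $\tau\ge36$, one can construct in polynomial time a two-action instance satisfying Assumptions 4.1 and 4.3, with*

$$b(\theta)=\kappa\,\mathcal N(\theta),\qquad C=\frac1Z\sum w\,(\psi\psi^\top+p\chi\chi^\top)\succeq\frac IZ.$$

*The weights affect only the transition kernel.*

*Proof.* For each unit $(w,\psi,\chi,r)$, create five *routes* $j$, each with a triple $(\psi_j,\chi_j,r_j)$ and a mass.

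| Route | $(\psi_j,\chi_j,r_j)$ | Mass |
|---|---|---|
| main | $(\psi,\chi,\gamma r)$ | $w$ |
| first pair | $\pm(\tfrac\gamma4\chi,\chi,0)$ | $w/2$ each |
| second pair | $\pm(\tfrac\gamma4\psi,\psi,0)$ | $w/(2p)$ each |

The pairs are expanding transitions of the kind used in off-policy divergence examples (Baird, 1995). The total mass is $Z$. Let $\nu_j$ be the mass of route $j$ divided by $Z$.

Route $j$ has three states $(j,0),(j,1),(j,2)$, and transitions do not depend on the action. The behavior policy takes the first action with probability $p$. Put $m=\lfloor\tau/36\rfloor$.

- At $(j,0)$, both features are $0$. The chain moves to $(j,1)$ with probability $1/2$. With probability $1/(2m)$ it moves to $(j',0)$, where $j'\sim\nu$. Otherwise it stays.
- At $(j,1)$, both features are $\psi_j$. The chain moves to $(j,2)$ with reward $r_j$. All other rewards are zero.
- At $(j,2)$, the first action has feature $\chi_j$ and the second has feature $0$. The chain moves to $(j,0)$.

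The stationary probabilities of these states are $\nu_j/2$, $\nu_j/4$ and $\nu_j/4$. From any state, the chain is at some $(j,0)$ after two steps with probability at least $1/4$. It therefore redraws its route from $\nu$ at the third step with probability at least $1/(8m)$. By Doeblin's bound, its distance from stationarity after $\tau\ge36m$ steps is at most $(1-\frac1{8m})^{12m}<1/4$.

Since $\overline V_{(j,2)}(\theta)=f(\chi_j^\top\theta)$ and $\overline V_{(j,0)}=0$, we have

$$b(\theta)=\frac14\sum_j\nu_j\Big[\psi_j\big(r_j+\gamma f(\chi_j^\top\theta)\big)-(\psi_j\psi_j^\top+p\chi_j\chi_j^\top)\theta\Big],$$

$$C=\frac14\sum_j\nu_j(\psi_j\psi_j^\top+p\chi_j\chi_j^\top).$$

By (2), the average of the square bracket over the first pair is

$$\Big(\frac{\gamma^2}8-\frac{\gamma^2}{16}-p\Big)\chi\chi^\top\theta=p\,\chi\chi^\top\theta.$$

Over the second pair it is likewise $p\,\psi\psi^\top\theta$. These pairs have total masses $w$ and $w/p$, so they cancel the linear part of the main route exactly. What remains is $b=\frac\gamma{4Z}\mathcal N$.

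The two pairs contribute $3wp\,\chi\chi^\top$ and $3w\,\psi\psi^\top$ to $4ZC$. Adding the main route gives the formula for $C$. The units $(1,e_i,0,0)$ give $C\succeq I/Z$. ∎

**Hiding the sign:**

**Lemma E.3.** *Let $0<\xi\le1/2$. Suppose two networks have the same total weight and differ only in that some weights are $(1+\xi)/2$ in one and $(1-\xi)/2$ in the other. Let $M_\pm$ be their instances from Lemma E.2, with the same initial state. Suppose an algorithm solves both using $N\le10^{-5}\tau\xi^{-2}$ transitions, possibly sampled from adaptively chosen state-action pairs. Then its output on $M_+$ is $\epsilon$-stationary for both with probability at least $1/4$.*

*Proof.* The route distributions satisfy $|\nu_j^+/\nu_j^--1|\le4\xi$. Bounding relative entropy by the chi-square divergence gives $\mathrm{KL}(\nu^+\|\nu^-)\le16\xi^2$.

A transition uses $\nu^\pm$ with probability at most $1/(2m)$. By convexity, its relative entropy is at most $8\xi^2/m\le576\xi^2/\tau$. By the chain rule and Pinsker's inequality, the laws of the output under $M_+$ and $M_-$ differ in total variation by at most $\sqrt{288N\xi^2/\tau}\le1/12$.

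The required probability is therefore at least $\frac23+(\frac23-\frac1{12})-1=\frac14$. ∎

**Bounding the gradient error:** The next lemma follows the standard covering argument for empirical gradients (see Mei et al., 2018).

**Lemma E.4.** *Let Assumptions 4.1–4.3 hold, and let $\rho\ge1$. There is a constant $c_2$ such that, if*

$$N\ge c_2\,\frac{\tau d^3\rho^2}{\lambda^4\epsilon}\log\frac{2d\rho}{\lambda\epsilon},$$

*then with probability at least $2/3$ we have $\widehat C\succeq\lambda I/2$ and $\sup_{\mathbb B_\rho}\|\nabla\widehat J-\nabla J\|\le\sqrt\epsilon/4$.*

*Proof.* Let $\alpha=c_3\lambda^2\sqrt\epsilon/\rho$ for a small constant $c_3$. Take an $\alpha$-net of $\mathbb B_\rho$ with at most $(3\rho/\alpha)^d$ points. The transitions form a Markov chain with mixing time at most $\tau+1$.

By Lemma F.2 and a union bound, with probability at least $2/3$, all entries of $\widehat C-C$, of $\widehat b(0)-b(0)$, and of $\widehat B-B$ at the net points have modulus at most $\alpha/d$. The corresponding operator norms are then at most $\alpha$. In particular, $\widehat C\succeq\lambda I/2$ and $\|\widehat C^{-1}-C^{-1}\|\le2\alpha/\lambda^2$.

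By Lemma F.1, $B$ and $\widehat B$ are bounded by $G$ and are $G$-Lipschitz. Hence $\|\widehat B-B\|\le(1+2G)\alpha$ on $\mathbb B_\rho$. Integrating from the origin gives $\|\widehat b-b\|=\mathcal O(\alpha\rho)$ and $\|b\|\le1+G\rho$ there. Each term on the right of

$$\nabla\widehat J-\nabla J=\widehat B^\top\widehat C^{-1}(\widehat b-b)+\widehat B^\top(\widehat C^{-1}-C^{-1})b+(\widehat B-B)^\top C^{-1}b$$

thus has norm $\mathcal O(\alpha\rho/\lambda^2)=\mathcal O(c_3\sqrt\epsilon)$. Taking $c_3$ small proves the claim. ∎

## F Other Supporting Lemmas

**Lemma F.1 (Regularity).** *Under Assumption 4.1, there is an integer constant $G\ge1$ such that $|\delta_x(0)|\le1$, $\|\nabla\delta_x\|\le G$ and $\|\nabla^2\delta_x\|\le G$ on $\mathbb R^d$. Moreover, $\delta_x$ extends holomorphically to $\|\operatorname{Im}\theta\|\le1/\beta$, where it and its gradient are $\mathcal O(1+\|\theta\|)$.*

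*Proof.* We have $\delta_x(0)=r$. Take expectations over $a$ with weights $\pi_a\propto e^{\beta q_a}$. For mellowmax, the first two derivatives of $\mathcal V$ in direction $h$ are $\mathbb Eh$ and $\beta\operatorname{Var}h$. For softmax, they are

$$\mathbb Eh+\beta\,\mathbb E[(q-\mathbb Eq)h],\qquad 2\beta\operatorname{Var}h+\beta^2\,\mathbb E[(q-\mathbb Eq)(h-\mathbb Eh)^2].$$

Since $\pi_a\le e^{-\beta(q_{\max}-q_a)}$, we have $\beta\,\mathbb E|q-\mathbb Eq|\le2\beta\,\mathbb E(q_{\max}-q)\le|\mathcal A|$. For $\|h\|_\infty\le1$, the two derivatives are thus bounded by $1+|\mathcal A|$ and $\beta(2+4|\mathcal A|)$. Together with $\|\phi_{s,a}\|\le1$, this gives $G$.

If every $|\operatorname{Im}q_a|\le1/\beta$, then $\operatorname{Re}\sum_ae^{\beta q_a}>\frac12\sum_a|e^{\beta q_a}|$. The quotient and the principal logarithm in the definition of $\mathcal V$ are therefore holomorphic, and $\sum_a|\pi_a|\le2$. The growth bounds follow from the formulas for $\mathcal V$ and its first derivative. ∎

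The remaining four statements are known results.

**Lemma F.2 (Paulin, 2015).** *There is an absolute constant $c>0$ with the following property. Let a finite Markov chain have stationary law $\mu$, mixing time at most $\tau'$ and any initial law. Let $\bar g$ be the average, over $N$ steps, of a function $g$ with $|g|\le1$. For all $t>0$,*

$$\mathbb P\big(|\bar g-\mathbb E_\mu g|\ge t+4\tau'/N\big)\le2e^{-cNt^2/\tau'}.$$

This is McDiarmid's inequality for Markov chains, combined with $|\mathbb E\bar g-\mathbb E_\mu g|\le4\tau'/N$.

**Lemma F.3 (Trefethen, 2013, Theorems 8.2 and 15.2).** *If a function is holomorphic and bounded by $K$ in the Bernstein ellipse with parameter $\varrho>1$, its Chebyshev interpolant of degree $D$ has uniform error at most $4K\varrho^{-D}/(\varrho-1)$. In the sup norm, the interpolation operator has norm at most $1+\frac2\pi\log(D+1)\le D+1$.*

**Lemma F.4 (Renegar, 1992).** *Consider $n$ polynomial inequalities of degree at most $D\ge2$ in $d$ variables, with integer coefficients of at most $\ell'$ bits. The existence of a real solution can be decided in $(nD)^{\mathcal O(d)}(\ell')^{\mathcal O(1)}$ bit operations.*

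**Lemma F.5 (Impagliazzo et al., 2001).** *Assume rETH: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $\mathcal O(2^{cn})$. Then the same holds, with another constant, for 3-colorability of graphs with $n$ vertices.*
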